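# On the order of reading evidence in decision problems with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways in which an agent with finitely many memory states can use signals about a changing world that her actions do not affect. An *on-line* agent processes signals as they arrive. A *retrospective* agent carries nothing from one period to the next. When a decision is due, she reads the record once, newest signal first, and may stop at any point. Both may randomise. In the safe-or-risky problem of Basu and Chatterjee (2018), with two states of the world and non-negative persistence, the best on-line automaton with $m$ states earns exactly as much as the best retrospective automaton with $m-1$ working states. This holds for every discount factor, prior and signal structure. Under positive persistence and full support, the two have the same optimal decision rules whenever the $m$-th state has value. For general problems with two actions and $K$ states of the world, we find the exact worst-case number of states that either agent needs to match the other. Both numbers grow with exponent $K-1$. With more actions we determine both exponents, and they differ. Finally, in the two-state problem with a fixed world, having two absorbing states costs exactly one memory state.

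## 1 Introduction

This paper asks whether an agent with bounded memory gains or loses by reading evidence in the order in which it arrives. Basu and Chatterjee (2018[2]) study an investor who chooses between a safe and a risky action while a hidden state changes over time. Her memory is a finite automaton. Its states turn out to be categories of beliefs, and each signal may move her from one category to another.

The signals in their model are public economic news, which is usually on record. The investor could therefore proceed differently. She could keep no running opinion and, when a decision is due, go through the record from the latest item backwards until she has seen enough. The same bound on memory would apply while she reads. Psychologists call these two modes on-line and memory-based judgement (Hastie and Park (1986[12])). We call the second agent *retrospective*.

In a changing world there is a case for each. The retrospective agent sees the most relevant evidence first, whereas the on-line agent spends memory on news that may be obsolete by the time she acts. But the retrospective agent must interpret today's signal before knowing what she should have believed yesterday. For general automata, reversing the direction of reading can change the required number of states exponentially.

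Our main result is that these considerations cancel exactly in Basu and Chatterjee's two-state problem, provided persistence is non-negative. Let $V_m$ be the best payoff of an on-line automaton with $m$ states. Let $R_k$ be the best payoff of a retrospective automaton with $k$ working states, that is, states in which she has not yet stopped. Then
$$V_m=R_{m-1}\qquad\text{for every } m\ge 1 .$$
No limit is taken in patience, persistence or memory. Suppose also that persistence is positive, that the prior and signals have full support, and that $V_m>V_{m-1}$. Then every optimal automaton of either kind has a twin of the other kind with the same choice probabilities after every history.

The reason is geometric. An on-line state summarises the past by a belief. A retrospective state summarises the recent past by a threshold that the earlier belief would have to exceed. With two states of the world, both are points on a line, and $m$ categories are separated by $m-1$ thresholds.

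With $K$ states of the world, beliefs are points of a simplex and thresholds are hyperplanes. We show that with two actions, the worst-case number of states needed to match the other agent's payoff is exactly
$$2\sum_{j=0}^{K-1}\binom{m-1}{j}-2\qquad\text{and}\qquad \sum_{j=0}^{K-1}\binom{k}{j}.$$
The first number counts working states against an on-line agent with $m$ states. The second counts on-line states against a retrospective agent with $k$ working states. The worst case is over all finite signal sets and all joint laws of the next state and signal. With $n$ actions the second number still has order $k^{K-1}$. The first has order $m^{K\min\{n-1,K\}-1}$, except that it has order $m^2$ when $K=2$ and $n=3$.

### 1.1 Related Literature

Learning by a finite automaton goes back to Hellman and Cover (1970[13]); Berg, Ordentlich and Shayevitz (2023[4]) survey the field. Wilson (2014[21]) treats a fixed world with discounting, and Chatterjee and Hu (2023[8]) treat sequential testing. Monte and Said (2014[17]), Basu and Chatterjee (2018[2]) and Chatterjee, Guryev and Hu (2022[7]) let the world change. Kutay, Eryilmaz and Shroff (2026[15]) bound the loss from finite memory in general partially observed problems. In all these papers the signals are read in order of arrival. We know of no earlier comparison of optimal payoffs across the two reading orders.

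We use the multiself consistency of optimal automata (Piccione and Rubinstein (1997[18]), Kocer (2010[14])), together with Basu and Chatterjee's revelation principle and their argument that memory states need not be wasted. The formula for the twin in Section 3 is the duality of Siegmund (1976[20]) for stochastically monotone chains, applied signal by signal. Our contribution there is that it carries the optimisers of one problem onto those of the other.

Reversal of deterministic automata is classical. The subset construction, used by Brzozowski (1962[5]), gives $2^m$ states, and this can be necessary (Leiss (1981[16])). Davies (2017[10]) treats automata with several outputs. Our first formula recovers $2^m$, counting the two terminal states, when $K\ge m$. For fixed $K$ it is polynomial, and it covers randomised automata that fall short of the Bayesian payoff. Ellison et al. (2011[11]) study a different asymmetry, between models of a process and of its time reversal.

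Building a machine on the vertices of an invariant polytope is an idea from positive realisation theory (Benvenuti and Farina (2004[3])). Replacing a continuation value by a dominating mixture appears in Poupart and Boutilier (2003[19]). The counts of regions are those in Buck (1943[6]) and Cover (1965[9]), and the count for several actions is close to that of Alon and Onn (1999[1]).

### 1.2 Outline

Section 2 defines the two kinds of automata and shows how to convert each into the other. Section 3 gives the equivalence for two states of the world. Section 4 determines the cost of reversal in larger problems. Section 5 considers fixed worlds and Section 6 concludes. Proofs are collected in the appendix.

## 2 Framework

We use the non-interactive problems of [2, Section 2.2]. There are $K\ge2$ states of the world, a set $A$ of $n\ge 2$ actions and a finite signal set $X$. Let $T_x(\theta,\theta')$ be the probability, given the current state $\theta$, that the next state is $\theta'$ and the next signal is $x$. Thus $\sum_xT_x$ is a stochastic matrix.

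Beliefs are row vectors, and $\mathbf 1$ is the column of ones. Action $a$ has a column of payoffs $u_a\in\mathbb R^K$. For a lottery $\alpha$ over actions, $u_\alpha=\sum_a\alpha(a)u_a$. The prior is $\pi^0$, the discount factor is $\delta\in(0,1)$, and $p=(1-\delta)\pi^0$.

For a history $h=x_1\dots x_t$, possibly empty, put $T_h=T_{x_1}\cdots T_{x_t}$. A *decision rule* $\varphi$ assigns a lottery over actions to each history. Its payoff is
$$U(\varphi)=\sum_h\delta^{|h|}\,p\,T_h\,u_{\varphi(h)} .$$
The maximum over all rules is the *Bayesian payoff*.

### 2.1 On-line and retrospective automata

An automaton on a finite set $M$ is a triple $(g,S,d)$. Here $g\in\Delta(M)$ is the initial distribution, $S_x$ is the stochastic transition matrix for signal $x$, and $d:M\to\Delta(A)$ is the decision function, which we also view as a matrix.

**Definition 1** *An on-line automaton uses the rule $\varphi(x_1\dots x_t)=gS_{x_1}\cdots S_{x_t}d$. The highest payoff with $m$ states is $V_m$.*

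**Definition 2** *A retrospective automaton with $k$ working states has $k+n$ states in all. For each action $a$, one of them is a terminal state, which is absorbing and chooses $a$. The automaton uses the rule $\varphi(x_1\dots x_t)=gS_{x_t}\cdots S_{x_1}d$. The highest payoff with $k$ working states is $R_k$.*

Entering a terminal state means that the agent stops reading and acts. If the record runs out first, she acts according to her working state. She starts afresh in each period and does not know the date.

Both maxima exist by compactness. They are continuous in the parameters of the problem and non-decreasing in the number of states.

### 2.2 Reversing an automaton

Define
$$C(N,D)=2\sum_{j=0}^{D-1}\binom{N-1}{j},\qquad B(N,D)=\sum_{j=0}^{D-1}\binom Nj .$$
We use two classical facts.

- $N$ hyperplanes through the origin cut $\mathbb R^D$ into at most $C(N,D)$ open regions. Equality holds if every set of at most $D$ of their normals is linearly independent [9].
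- $N$ hyperplanes cut an affine space of dimension $D-1$ into at most $B(N,D)$ regions. Equality holds in general position [6].

**Proposition 1** *(Reversal) Let $\nu=\min\{n-1,K\}$.*

1. *For every on-line automaton with $m$ states, there is a retrospective automaton with the same payoff and at most $C\big(\binom n2m,K\nu\big)$ working states. If $n=2$, then $C(m,K)-2$ working states suffice. If $K=2$ and $n=3$, then $6(m+1)^2$ suffice.*
2. *For every retrospective automaton with $k$ working states, there is an on-line automaton with at least the same payoff and at most $B\big(\binom n2k,K\big)$ states.*

Neither automaton is assumed optimal. The bounds do not depend on the signals or on $\delta$.

## 3 Changing Worlds and the Equivalence of Reading Orders

In the *two-state problem* of [2, Section 3], the states are $0$ and $1$, and
$$T_x=\begin{pmatrix}1-\epsilon&\epsilon\\ \Delta&1-\Delta\end{pmatrix}\begin{pmatrix}f_0(x)&0\\0&f_1(x)\end{pmatrix}.$$
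The safe action $s$ pays zero. The risky action $r$ pays $u=(E_0,E_1)^\top$, with $E_0>0>E_1$. Persistence is $1-\epsilon-\Delta$. We call the problem *regular* if persistence is positive and $\pi^0,f_0,f_1$ have full support. With two actions we write $d(i)$ for the probability of $r$.

**Proposition 2** *(Equivalence) Consider the two-state problem with $\epsilon+\Delta\le1$.*

1. *$V_m=R_{m-1}$ for every $m\ge1$.*
2. *Suppose the problem is regular, $m\ge2$ and $V_m>V_{m-1}$. A decision rule is used by an optimal on-line automaton with $m$ states if and only if it is used by an optimal retrospective automaton with $m-1$ working states.*

Under the hypotheses of part 2, an observer who sees signals and choice probabilities cannot tell which way the agent reads.

The twin is explicit. Number the on-line states $1,\dots,m$ by increasing belief in state $0$. The twin has states $0,\dots,m$, and in state $j$ it asks: "was the on-line agent above $j$ before the signals I have read so far?" State $0$ is terminal and risky, and state $m$ is terminal and safe. Put
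$$F_x(i,j)=\sum_{l>j}S_x(i,l),\qquad F_x(0,j)=0,\qquad F_x(m+1,j)=1,$$
and set $d(0)=0$, $d(m+1)=1$. The twin is
$$S'_x(j,l)=F_x(l+1,j)-F_x(l,j),\qquad g'_l=d(l+1)-d(l),\qquad d'(j)=\sum_{i>j}g_i. \tag{1}$$
Its working states are the boundaries between adjacent categories.

**Example** (*Inertia*): Take a two-state automaton that moves up after strong good news, moves down after strong bad news and ignores intermediate news. Its twin has one working state. It skips back through intermediate news and acts on the most recent strong signal. Similarly, take a counter that moves one step up or down with each signal and stays within $1,\dots,m$. Its twin is a sequential test, which tallies the signals backwards until the tally hits one of two barriers.

**Remark**: The condition on persistence cannot be dropped. Let $\epsilon=\Delta=1$, $E_0=-E_1$ and $\pi^0=(2/3,1/3)$. Suppose each signal either reveals the state or is uninformative, both with positive probability. Two on-line states attain the Bayesian payoff. A retrospective agent must record whether she has passed an even or an odd number of uninformative signals. Lemma 9, with the revealing signals as rows and zero or one uninformative signal as columns, gives $R_1<V_2$.

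## 4 Limits to equivalence

We return to the general framework. Let $k^*_{K,n}(m)$ be the least $k$ such that $R_k\ge V_m$ in every problem with $K$ states of the world and $n$ actions. Let $m^*_{K,n}(k)$ be the least $m$ such that $V_m\ge R_k$ in every such problem.

**Proposition 3** *(Two actions) For all $K\ge2$, $m\ge1$ and $k\ge0$,*
$$k^*_{K,2}(m)=C(m,K)-2,\qquad m^*_{K,2}(k)=B(k,K).$$

For $K=3$ these numbers are $m(m-1)$ and $1+k(k+1)/2$. For $K=2$ the first is $2m-2$, twice the number needed in Proposition 2. The difference arises because a general signal can reverse the order of beliefs.

The examples behind Proposition 3 let the signal depend on both the old and the new state. The next result shows that the exponent $K-1$ does not depend on this.

**Proposition 4** *(Persistent worlds) Fix $K\ge2$ and $N\ge1$. Consider two-action problems with*
$$T_x(\theta,\theta')=\Big(\rho\,\mathbb I_{\{\theta=\theta'\}}+\frac{1-\rho}{K}\Big)f_{\theta'}(x),\qquad 0<\rho<1,\quad f_{\theta'}(x)>0 .$$

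1. *In one such problem, $N+K+2$ on-line states attain the Bayesian payoff, while a retrospective automaton needs at least $C(N,K)/2-2$ working states to do so.*
2. *In another, $N+1$ working states attain it, while an on-line automaton needs at least $B(N,K)$ states.*

With more actions, the two directions have different costs. A retrospective agent may have to keep track of the thresholds between several pairs of actions at once.

**Proposition 5** *(Many actions) Fix $K,n\ge2$. Let $e=K\min\{n-1,K\}-1$, except that $e=2$ when $(K,n)=(2,3)$. Then, as $m$ and $k$ grow,*
$$k^*_{K,n}(m)=\Theta(m^{e}),\qquad m^*_{K,n}(k)=\Theta(k^{K-1}).$$

With two states of the world, the exponent $e$ is $1$ for two actions, $2$ for three, and $3$ for any larger number. It stops at $3$ because Bayesian updating is then a fractional linear map, which has three parameters.

The lower bounds in this section use signal sets that grow with the memory size, and in Proposition 4 the persistence $\rho$ is small and depends on $N$. They concern matching a payoff exactly and do not measure the shortfall of a smaller automaton.

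## 5 Fixed worlds and irreversible decisions

If the state of the world never changes, the matrices $T_x$ are diagonal and commute. A given automaton then earns the same payoff in either direction. Proposition 2 becomes a statement about on-line automata alone.

**Corollary 6** *Suppose the state of the world is fixed.*

1. *For any $K$ and $n$, we have $V_k\le R_k\le V_{k+n}$ for all $k\ge1$.*
2. *In the two-state problem, for $m\ge2$, the highest payoff of an $m$-state on-line automaton with at least two absorbing states is exactly $V_{m-1}$.*

By part 1, the polynomial costs of Section 4 require a changing world. By part 2, whenever $V_m>V_{m-1}$, an optimal automaton has at most one absorbing state. Hellman and Cover's treatment of reducible automata [13] is a precursor of this loss of one state, for the limiting error probability. Here it is an equality at every discount factor.

## 6 Conclusions

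In the two-state investment problem with non-negative persistence, a running opinion with $m$ categories is worth exactly as much as one backward pass through the record with $m-1$ working states. In regular problems where the last state has value, optimal behaviour is also the same. Inertia of the kind found by Basu and Chatterjee therefore need not come from an inability to store old news. It is also displayed by an agent who has the whole record before her and limited memory while she reads it.

In larger problems either order can be better, and we have found the worst-case cost of switching. We have allowed randomised transitions throughout. We have not treated actions that affect the signals, or agents who may read the record more than once.

## 7 Appendix

### 7.1 Proofs from Section 2

Let $\mathcal U$ be the convex hull of the vectors $u_a$. For an on-line automaton, define the *occupancies* $\mu_j=\sum_h\delta^{|h|}\Pr(j\mid h)\,pT_h$, where $\Pr(j\mid h)$ is the probability of being in state $j$ after $h$. They are the unique solution of
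$$\mu_j=g_jp+\delta\sum_{x,i}S_x(i,j)\,\mu_iT_x , \tag{2}$$
and the payoff is $\sum_i\mu_iu_{d(i)}$. When $\mu_i\ne0$, its normalisation is the representative belief of state $i$.

**Proof of Proposition 1, part 1**: Consider the polytope of $K\times K$ matrices
$$Z=\Big\{\sum_iy_i\mu_i:\ y_i\in\mathcal U\Big\}.$$
Substituting (2) into $z=\sum_jy_j\mu_j$ gives
$$z=y\,p+\delta\sum_xz_xT_x, \tag{3}$$
where $y=\sum_jg_jy_j\in\mathcal U$ and $z_x=\sum_i\big(\sum_jS_x(i,j)y_j\big)\mu_i\in Z$.

Take the vertices of $Z$ as the states of a retrospective automaton, and fix a decomposition (3) for each. At vertex $z$ the decision is a lottery with payoff vector $y$. On reading $x$, the automaton moves to a lottery over vertices with mean $z_x$. Let $\varphi_z$ be its rule when started at $z$. Iterating (3) gives
$$z=\sum_{|h|<t}\delta^{|h|}u_{\varphi_z(h)}\,pT_h+\delta^t\sum_{|h|=t}z_hT_h,\qquad z_h\in Z .$$
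Each iteration puts the newly read signal on the left of the product, as backward reading requires. The last term tends to zero, because $Z$ is bounded and $\sum_{|h|=t}T_h$ is stochastic. Hence $U(\varphi_z)=\operatorname{tr}z$.

The on-line payoff is the trace of $\sum_iu_{d(i)}\mu_i\in Z$. An initial lottery with this mean therefore gives the same payoff.

It remains to count vertices. The polytope lies in a translate of the span of the matrices $(u_a-u_b)\mu_i$, which has dimension at most $K\nu$. Each vertex is the unique maximiser of a linear functional, which can be chosen not to vanish on any non-zero matrix $(u_a-u_b)\mu_i$. The signs of the functional on these matrices determine the vertex. So there are at most $C\big(\binom n2m,K\nu\big)$ vertices.

Let $n=2$, and assume the two payoff vectors differ, since otherwise there is nothing to prove. Put $\bar\mu=\sum_i\mu_i$. As all $\mu_i$ are non-negative, the two matrices $u_a\bar\mu$ are distinct vertices. Each satisfies (3) with $y=u_a$ and $z_x=z$, so each can serve as a terminal state. At most $C(m,K)-2$ working states remain.

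Let $K=2$ and $n=3$. Every linear functional has the form $z\mapsto\operatorname{tr}(zQ)$. So a vertex is $\sum_iu_{a(i)}\mu_i$, where $a(i)$ is the first maximiser of $\mu_iQu_a$. Each action is the first maximiser on an interval of beliefs. The states with $\mu_i\ne0$, ordered by belief, are thus split into at most three consecutive blocks. This can be done in at most $3!\,(m+1)^2$ ways. ■

**Proof of Proposition 1, part 2**: For each state $j$ of the retrospective automaton, let $G_j=\sum_h\delta^{|h|}\Pr(j\mid h)T_h$, where $h$ is now read backwards. Then
$$G_l=g_lI+\delta\sum_{x,j}S_x(j,l)\,T_xG_j ,$$
and the payoff is $p\sum_jG_ju_{d(j)}$.

Let $W\subset\mathbb R^K$ be the polytope of vectors $w=\sum_jG_jy_j$, where $y_j\in\mathcal U$ for working states and $y_j=u_a$ for the terminal state of action $a$. Substitution gives
$$w=y+\delta\sum_xT_xw_x, \tag{4}$$
where $y=\sum_lg_ly_l\in\mathcal U$ and $w_x=\sum_jG_j\sum_lS_x(j,l)y_l$. Terminal states are absorbing, so $w_x\in W$.

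Consider the equations $\pi G_j(u_a-u_b)=0$ for working states $j$, omitting those that hold identically. They cut the interior of the belief simplex into at most $B\big(\binom n2k,K\big)$ cells. Within a cell, $\pi w$ has a unique maximiser on $W$, which is the same throughout the cell. Let $W^*$ be the set of these maximisers.

By continuity, $\max_W\pi w=\max_{W^*}\pi w$ for every belief $\pi$. By the separating hyperplane theorem, every point of $W$ is therefore coordinatewise at most some point of the convex hull of $W^*$.

Take $W^*$ as the states of an on-line automaton, and fix a decomposition (4) for each. At $w$ the decision has payoff vector $y$. After signal $x$, the automaton moves to a lottery whose mean is at least $w_x$. Since $T_x\ge0$, iterating (4) gives
$$w\le\sum_h\delta^{|h|}T_hu_{\varphi_w(h)},$$
where $\varphi_w$ is the rule when started at $w$. An initial lottery whose mean is at least $\sum_jG_ju_{d(j)}$ gives at least the retrospective payoff. ■

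### 7.2 Proofs from Section 3

In a regular problem, $pT_h$ is strictly positive for every $h$. Also $\det T_x>0$, so the posterior after $x$ is strictly increasing in the prior. Beliefs are ordered by the probability of state $0$.

**Lemma 7** *Suppose the problem is regular and $V_m>V_{m-1}$. Number the states of an optimal $m$-state on-line automaton by increasing representative belief. Then $d(i)$ and $F_x(i,j)$ are non-decreasing in $i$.*

**Proof** Let the columns $v_i$ be the continuation values, defined by
$$v_i=d(i)u+\delta\sum_{x,j}S_x(i,j)T_xv_j .$$
The payoff is $p\sum_ig_iv_i$. We proceed in three steps.

1. *No state is wasted.* Each of the following would allow a state to be removed without loss, contradicting $V_m>V_{m-1}$.

   (a) $\mu_i=0$. State $i$ is never visited.

   (b) $\mu_i=\lambda(\mu_i+\mu_j)$ for some $i\ne j$ and some $\lambda$. Merge $i$ and $j$ into a state that receives both inflows, and that behaves as $i$ with probability $\lambda$ and as $j$ otherwise. The vector $\mu_i+\mu_j$ and the other old occupancies solve (2) for the new automaton, so the payoff is unchanged.

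   (c) $v_i\le v_j$ for some $i\ne j$. Redirect every entry into $i$, including the initial one, to $j$. The new recursion for continuation values is monotone and maps the old values to weakly higher ones. So the payoff does not fall.

2. *First-order conditions.* Let $(\tilde g,\tilde S,\tilde d)$ be another automaton on the same states, with occupancies $\tilde\mu_i$. By (2), its payoff exceeds the original by
$$p\sum_i(\tilde g_i-g_i)v_i+\sum_i\tilde\mu_i\Big[(\tilde d(i)-d(i))u+\delta\sum_{x,j}(\tilde S_x-S_x)(i,j)\,T_xv_j\Big].$$
As the change shrinks, $\tilde\mu\to\mu$. Optimality therefore implies:

   - if $g_j>0$, then $j$ maximises $pv_l$ over $l$;
   - if $S_x(i,j)>0$, then $j$ maximises $\mu_iT_xv_l$ over $l$;
   - if $d(i)>0$ then $\mu_iu\ge0$, and if $d(i)<1$ then $\mu_iu\le0$.

   Combining the first two with (2), $j$ maximises $\mu_jv_l$ over $l$. This is the revelation principle of [2].

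3. *Order.* By (a) and (b), the representative beliefs are defined and distinct. Let $i<j$. By (c), the entries of $v_j-v_i$ have strictly opposite signs, so $\pi(v_j-v_i)$ is strictly monotone in $\pi$. It is non-positive at the belief of $i$ and non-negative at the belief of $j$. Hence it is strictly increasing.

   Now let $i<i'$, $S_x(i,j)>0$ and $S_x(i',j')>0$. The posterior from $i$ is strictly below the posterior from $i'$. If $j>j'$, then $\pi(v_j-v_{j'})$ would be non-negative at the lower posterior and non-positive at the higher, which is impossible. So $j\le j'$, and $F_x(\cdot,l)$ is non-decreasing for every $l$.

   Finally, $\pi u$ is strictly increasing. So $d(i)>0$ implies $d(i')=1$ for all $i'>i$. ■

**Lemma 8** *Let $(g,S,d)$ and $(g',S',d')$ be two-action automata. Suppose a matrix $L$ satisfies $S_xL=LS_x'^{\top}$ for all $x$, $d=Lg'^{\top}$ and $gL=d'^{\top}$. Then, for every history,*
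$$gS_{x_1}\cdots S_{x_t}d=g'S'_{x_t}\cdots S'_{x_1}d' .$$

**Proof** Substitute $d=Lg'^\top$, move $L$ to the left through the product, and transpose. ■

**Proof of Proposition 2**: We proceed in three steps.

*Step 1: from on-line to retrospective.* Suppose the problem is regular and $V_m>V_{m-1}$, and take any optimal $m$-state on-line automaton. By Lemma 7, the entries in (1) are non-negative, and telescoping shows that $g'$ and the rows of $S'_x$ sum to one. States $0$ and $m$ are absorbing, with $d'(0)=1$ and $d'(m)=0$.

Let $L(i,j)=\mathbb I_{\{i>j\}}$ for $1\le i\le m$ and $0\le j\le m$. Both $S_xL$ and $LS_x'^\top$ have entries $F_x(i,j)$. Also $d=Lg'^\top$ and $gL=d'^\top$. By Lemma 8, (1) is a retrospective automaton with $m-1$ working states and the same rule.

*Step 2: equality of payoffs.* Since $B(m-1,2)=m$, Proposition 1 gives $V_m\ge R_{m-1}$.

For the reverse inequality in a regular problem, let $m'$ be the least integer with $V_{m'}=V_m$. If $m'=1$, then $V_m=R_0$, since both are attained by constant rules. Otherwise Step 1 gives $R_{m'-1}\ge V_m$. In both cases $R_{m-1}\ge V_m$.

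Regular problems are dense among those with $\epsilon+\Delta\le1$, so part 1 follows by continuity. Together with Step 1, it gives the "only if" statement of part 2.

*Step 3: from retrospective to on-line.* Under the hypotheses of part 2, let $(g,S,d)$ be an optimal retrospective automaton with $m-1$ working states. Its payoff is $V_m$.

Use the notation of the proof of Proposition 1, part 2, and put $w_j=G_ju$. Let $\mathcal C$ be the set of columns $c$, indexed by its states, with entries in $[0,1]$, $c_s=0$ and $c_r=1$. Write $w(c)=\sum_jc_jw_j$. Then $W=w(\mathcal C)$, the payoff is $pw(d)$, and (4) reads
$$w(c)=(gc)\,u+\delta\sum_xT_x\,w(S_xc). \tag{5}$$

That proof yields an on-line automaton with one state per cell and payoff at least $V_m>V_{m-1}$. So there are $m$ cells. It follows that the $m-1$ functions $\pi\mapsto\pi w_j$, for working $j$, are non-zero and have distinct roots in the open interval of beliefs.

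Let $c^i\in\mathcal C$ be the maximiser of $\pi w(c)$ on the $i$-th cell. At a root, exactly one coordinate of the maximiser is free. So for every interior $\pi$, every maximiser is a convex combination of $c^1,\dots,c^m$.

Each Pareto-maximal point of the polygon $W$ maximises $\pi w$ for some interior $\pi$. Hence, for each $c\in\mathcal C$, we can choose a convex combination $\hat c$ of the $c^i$ such that the *slack* $w(\hat c)-w(c)$ is non-negative, and is zero only if $\hat c=c$. Indeed, take $\hat c=c$ when $w(c)$ is Pareto-maximal. Otherwise take $\hat c$ with $w(\hat c)$ Pareto-maximal and above $w(c)$.

Define an on-line automaton on $\{1,\dots,m\}$ as follows. Its decision is $d'(i)=gc^i$. The row $S'_x(i,\cdot)$ gives the weights of $\widehat{S_xc^i}$, and $g'$ gives the weights of $\hat d$. Let $\mu'_i$ be its occupancies. Multiply (5) at $c^i$ by $\mu'_i$, sum over $i$ and use (2). This shows that its payoff is
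$$V_m+p\big[w(\hat d)-w(d)\big]+\delta\sum_{i,x}\mu'_iT_x\big[w(\widehat{S_xc^i})-w(S_xc^i)\big].$$
The payoff cannot exceed $V_m$, so the automaton is optimal and every added term is zero.

Since $V_m>V_{m-1}$, no $\mu'_i$ is zero. By regularity, $p$ and all the vectors $\mu'_iT_x$ are then strictly positive. Every slack therefore vanishes, so $\hat d=d$ and $\widehat{S_xc^i}=S_xc^i$. The matrix $L$ with columns $c^i$ now satisfies the hypotheses of Lemma 8, and the two automata use the same rule. ■

### 7.3 Proofs from Section 4

The lower bounds use the Myhill–Nerode argument in the following form.

**Lemma 9** *Let $(h_i)$ and $(h'_j)$ be finite families of histories. Suppose each concatenation $h_ih'_j$ has positive probability and a unique best action $a_{ij}$. An on-line automaton with the Bayesian payoff has at least as many states as the table $(a_{ij})$ has distinct rows. A retrospective automaton with that payoff has at least as many working states as the table has distinct non-constant columns.*

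**Proof** Either automaton must choose $a_{ij}$ with probability one after $h_ih'_j$. So any on-line state reached with positive probability after $h_i$ leads to $a_{ij}$ on reading $h'_j$, for every $j$. That state determines row $i$. Likewise, any retrospective state reached with positive probability after reading $h'_j$ determines column $j$. A terminal state gives a constant column. ■

**Proof of Proposition 3**: The upper bounds are in Proposition 1. The cases $m=1$ and $k=0$ are immediate.

Both lower bounds use one construction. The safe action pays zero, and the risky action pays a vector $u$ with entries of both signs. Choose an interior belief $o$ with $ou=0$. Choose a row vector $\zeta$ with $\zeta\mathbf 1=0$ and $\zeta u>0$, such that $o\pm\zeta$ are interior beliefs. Put $J_\pm=\{o\pm\lambda\zeta:0<\lambda\le1\}$. With $\kappa=1/|X|$, there are two kinds of signals.

- A *reset* to an interior belief $b$ has matrix $\kappa\mathbf 1b$. The posterior is $b$.
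- A *test*, given by a column $t$ with entries in $(-1,1)$, has matrix $\kappa(\mathbf 1o+t\zeta)$. It takes belief $\pi$ to $o+(\pi t)\zeta$. This lies in $J_+$, where risky is best, if $\pi t>0$. It lies in $J_-$, where safe is best, if $\pi t<0$.

All these matrices are strictly positive, and their sum is stochastic. Tests may be rescaled freely, since only signs matter.

*The bound on $k^*$.* Let $m\ge2$. Fix $u$, $o$ and a direction $\zeta_0$ for $\zeta$. Successively choose interior beliefs $b_3,\dots,b_m$ with $b_iu\ne0$, so that every set of at most $K$ of the vectors $o,\zeta_0,b_3,\dots,b_m$ is linearly independent. Include two families of tests.

- Include one test for each strict sign pattern that a column can have on $(o,b_3,\dots,b_m)$. There are $C(m-1,K)$ of these.
- Include one test for each strict sign pattern that a column $t$ with $ot=0$ can have on $(\zeta_0,b_3,\dots,b_m)$. There are $C(m-1,K-1)$ of these.

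Let $\zeta$ be so small a positive multiple of $\zeta_0$ that no test in the first family vanishes between $o-\zeta$ and $o+\zeta$. Put $b_1=o-\zeta$ and $b_2=o+\zeta$. Include a reset to each $b_i$, and let the prior be $b_1$.

The vector $u$ and every test have a constant non-zero sign on each of the $m$ sets $J_-,J_+,\{b_3\},\dots,\{b_m\}$. The belief always lies in one of these sets, and that set and the next signal determine the next set. So $m$ on-line states attain the Bayesian payoff.

Apply Lemma 9 with resets as rows and tests as columns. Tests in the first family have equal signs at $b_1$ and $b_2$, and tests in the second have opposite signs. The number of distinct columns is therefore
$$C(m-1,K)+C(m-1,K-1)=C(m,K).$$
At most two are constant, so $C(m,K)-2$ working states are needed.

*The bound on $m^*$.* Let $k\ge1$. Take $k$ hyperplanes in general position in the affine hull of the simplex. Shrink the arrangement until all its $B(k,K)$ cells meet the interior of the simplex. Write the hyperplanes as $\{\pi t_j=0\}$ and let $u=t_1$. Choose $o$ on the first hyperplane and on no other. Choose $\zeta$ so short that $J_+$ and $J_-$ meet none of the others.

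Include the tests $t_1,\dots,t_k$ and a reset to one interior belief in each cell. Let the prior be one of these beliefs. The best action is unique after every history, and Lemma 9 shows that an on-line automaton needs $B(k,K)$ states.

The following retrospective automaton has $k$ working states and attains the Bayesian payoff. In state $j$ it asks whether $\pi t_j>0$, where $\pi$ is the belief preceding the signals read so far. It starts in state $1$.

- On reading a reset, or on reaching the start of the record, it knows $\pi$ and answers.
- On reading test $t_l$ in state $1$, it moves to state $l$.
- On reading a test in state $j\ge2$, it stops and answers according to the sign of $ot_j$.

It chooses risky exactly when the answer is yes. ■

**Proof of Proposition 4**: Let $\bar\pi$ be the uniform belief. Choose the risky payoff $u$ with no zero entry and $\bar\pi u=0$, and fix $0<\lambda<\min_\theta|u(\theta)|$. Use affine coordinates $(\ell,\xi)$ on the affine hull of the simplex, where $\ell(\pi)=\pi u+\lambda$ and $\xi\in\mathbb R^{K-2}$, with the origin at an interior belief.

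We first choose points $b_i$ and affine functions $\ell-\alpha_j\cdot\xi-\beta_j$, none of which vanishes at any of the points.

- For part 1, take $N$ points in general position, and one function for each sign pattern that functions of this form can have on them. Each of the $C(N,K)$ affine sign patterns is realised with a non-zero coefficient on $\ell$. So it or its negative is included, and there are at least $C(N,K)/2$ functions.
- For part 2, take $N$ functions with zero sets in general position, and one point in each of the $B(N,K)$ cells.

Replace each point $(\ell,\xi)$ by $(\eta^2\ell,\eta\xi)$, and each function by $\ell-\eta\alpha_j\cdot\xi-\eta^2\beta_j$. No sign changes. Write the new functions as $\pi\mapsto\pi t_j$. As $\eta\to0$, the points tend to the origin and $t_j\to u+\lambda\mathbf 1$.

Also fix $K$ interior beliefs near the vertices of the simplex, at which $\pi u$ and $\ell$ are non-zero. If they are near enough, they are linearly independent and the vector of ones is a strictly positive combination of them. We call these and the $b_i$ *reset points*.

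Each reset point has a signal whose likelihood vector is proportional to it. Each function has a *test* signal whose likelihood in state $\theta$ is proportional to
$$\frac{t_j(\theta)-(1-\rho)\,\bar\pi t_j}{u(\theta)} .$$
This ratio tends to $1$ as $\eta,\rho\to0$. Give the tests and the $b_i$ small constants of proportionality. The $K$ additional signals can then be given positive constants so that the likelihoods sum to one in each state. The prior is $b_1$.

After test $j$ from belief $\pi$, the expected risky payoff has the sign of
$$\big(\rho\pi+(1-\rho)\bar\pi\big)\big(t_j-(1-\rho)(\bar\pi t_j)\mathbf 1\big)=\rho\,\pi t_j .$$
Choose $\eta$ small, and then $\rho$ small. The following statements then hold whatever the previous belief.

- After a test, the belief is so close to $\bar\pi$ that $\pi t_j>0$ for all $j$.
- After a reset signal, the belief is so close to the reset point that $u$ and all the $t_j$ have the same non-zero signs as at that point.

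So the best action is always unique. If the last signal is a reset, it determines the action. If the last signal is a test, the action is determined by that test and the preceding signal, and it is risky when the preceding signal is also a test. The start of the record acts as a reset to $b_1$.

An on-line automaton thus needs only one state per reset point, and two states to record the current action after a test. A retrospective automaton needs only an initial working state and one working state per test. These are the two upper bounds. Lemma 9, with the $b_i$ as rows and the tests as columns, gives the two lower bounds. ■

**Proof of Proposition 5**: The upper bounds are in Proposition 1. The lower bound on $m^*$ follows from the example in Proposition 3, after adding strictly dominated actions. We prove the lower bound on $k^*$ in three steps.

*Step 1: auxiliary payoffs.* Choose distinct vectors $\bar u_a$ as follows.

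- If $n\le K$, take $n$ unit vectors.
- If $n>K\ge3$, take the $K$ unit vectors and $\beta\mathbf 1$, where $1/K<\beta<1/2$.
- If $n>K=2$, take $\min\{n,4\}$ vectors, each uniquely best on a non-empty open interval of beliefs.

Any remaining actions will be strictly dominated and can be ignored. Call $a$ and $b$ *adjacent* if they are the only best actions at some interior belief. The set $F_{ab}$ of such beliefs then spans the linear hyperplane orthogonal to $\bar u_a-\bar u_b$.

Consider the linear functionals $Q\mapsto\pi Q(\bar u_a-\bar u_b)$ on $K\times K$ matrices, for adjacent $a,b$ and $\pi\in F_{ab}$. They all vanish at $Q$ exactly when every adjacent difference is an eigenvector of $Q$.

In the first two cases, the $\nu+1$ vectors are affinely independent and all pairs are adjacent. Since $\bar u_a-\bar u_c$, $\bar u_b-\bar u_c$ and $\bar u_a-\bar u_b$ are all eigenvectors, the eigenvalues coincide. The condition therefore says that $Q$ is scalar on the $\nu$-dimensional span of the differences, which has codimension $K\nu-1$.

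In the third case it prescribes two or three pairwise non-parallel eigenvectors in the plane. This has codimension $2$ or $3$ respectively.

So in every case we can select $e$ linearly independent functionals $Q\mapsto\pi_lQz_l$, where $z_l=\bar u_{a_l}-\bar u_{b_l}$ and $\pi_l\in F_{a_lb_l}$.

*Step 2: a table with many columns.* Fix $N\ge1$. Choose row vectors $\zeta_l$ with $\zeta_l\mathbf 1=0$ and $\zeta_lz_l=1$. Put $q_{l,i}=\pi_l+\eta i\zeta_l$ for $1\le i\le N$. For each $\iota\in\{0,\dots,N\}^e$, choose $Q_\iota$ with $\pi_lQ_\iota z_l=-(\iota_l+\frac12)$ for all $l$. Put $M_\iota=I+\eta Q_\iota$. Then
$$q_{l,i}M_\iota z_l=\eta\big(i-\iota_l-\tfrac12\big)+O(\eta^2).$$
For small $\eta$, the unique maximiser of $q_{l,i}M_\iota\bar u_a$ is therefore $a_l$ if $i>\iota_l$, and $b_l$ otherwise. Different $\iota$ give different patterns of maximisers.

*Step 3: the decision problem.* Fix an interior belief $o$ at which one action $a_o$ uniquely maximises $o\bar u_a$. For small $\gamma>0$, let $\Gamma=\gamma I+(1-\gamma)\mathbf 1o$. The actual payoffs are $u_a=\Gamma^{-1}\bar u_a$. Perturb the $q_{l,i}$ slightly, preserving the patterns of Step 2, so that each has a unique best action under these payoffs.

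There is a test signal for each $\iota$, with matrix $\kappa M_\iota\Gamma$. This matrix is strictly positive when $\eta$ is small, uniformly in $\gamma\le1/2$. There is a reset signal for each $q_{l,i}$, with matrix $\kappa\mathbf 1q_{l,i}$. For small $\kappa$, we can replace the column $\kappa\mathbf 1$ in one reset by a positive column so that the matrices sum to a stochastic matrix. The prior is $q_{1,1}$.

After test $\iota$ from belief $\pi$, the best action maximises $\pi M_\iota\Gamma u_a=\pi M_\iota\bar u_a$, and the posterior is within $O(\gamma)$ of $o$. For small $\eta$ and $\gamma$, the unique best action after two consecutive tests is therefore $a_o$.

An on-line automaton attains the Bayesian payoff with $eN+n$ states: one for each reset, and one for each possible current action after a test. By Step 2 and Lemma 9, a retrospective automaton needs at least $(N+1)^e-n$ working states. Taking $N=\lfloor(m-n)/e\rfloor$ gives $k^*_{K,n}(m)=\Omega(m^e)$. ■

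### 7.4 Proofs from Section 5

**Proof of Corollary 6**: The matrices $T_x$ commute, so $T_h$ is unchanged when $h$ is reversed. Hence any triple $(g,S,d)$ has the same payoff in both reading orders. Part 1 follows, by adding unreachable terminal states in one direction and counting the terminal states in the other.

For part 2, a retrospective automaton with $m-2$ working states, run forwards, is an $m$-state automaton with two absorbing states. Conversely, take an $m$-state automaton with two absorbing states, and replace them by a safe and a risky terminal state. Redirect each entry into an old absorbing state $i$, including the initial entry, to the risky state with probability $d(i)$ and to the safe state otherwise. The rule is unchanged. The highest payoff in question is therefore $R_{m-2}$, which equals $V_{m-1}$ by Proposition 2. ■
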